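# Well-posedness and boundary trapping for stochastic port-Hamiltonian systems with transport noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order port-Hamiltonian systems on an interval, with Lipschitz energy density and dissipative boundary conditions, are studied under a Stratonovich transport noise of the same differential order as the drift. The noise operators are skew-symmetric. Their leading coefficients are of class $W^{2,\infty}$, vanish at the endpoints and satisfy a commutator identity. Well-posedness in the Salamon–Weiss sense is proved when each endpoint is damped, is decoupled from the noise in a precise sense, or couples only groups of waves whose mean velocity points inwards. This contains the theorem of Lamoline and Winkin on additive noise, without its three extra hypotheses. The condition on the mean velocity is sharp: if the noise is irreducible at both endpoints and $P_1$ has signature zero, then all dissipative boundary conditions give well-posed systems if and only if $\operatorname{Tr}[P_1\mathcal H(a)]<0<\operatorname{Tr}[P_1\mathcal H(b)]$. A vibrating string shows that an arbitrarily small smooth noise can destroy well-posedness.

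## Introduction

Strings, beams and transmission lines that are actuated and observed at their ends can be written as port-Hamiltonian systems $\partial_t\varepsilon=P_1\partial_\zeta(\mathcal H\varepsilon)+P_0\mathcal H\varepsilon$, see [7, 11]. Such a system is well-posed when the final state and the $L^2$-norm of the output are bounded by the initial state and the $L^2$-norm of the input. Zwart, Le Gorrec, Maschke and Villegas [19] proved that, if $P_1\mathcal H$ has a $C^1$ diagonalization, then well-posedness follows from the generation of a semigroup. In particular it holds for all dissipative boundary conditions. Recent deterministic developments can be found in [4].

Lamoline and Winkin [10, Theorem 3.5] carried this conclusion over to an additive noise $H\,dw$ and deterministic inputs. They kept the diagonalization hypothesis and required $HQ^{1/2}Z\subset D(A)$ and $\int_0^t\|AT(s)H\|^2_{L_2^0}ds<\infty$. The abstract theory of Lü [12] and of Lahbiri and Hadd [8] covers noise coefficients that are bounded on the state space. In particular, [8, Proposition 2.13] and [19] already allow one to drop the last two requirements. Bounded Stratonovich noise was incorporated into the Dirac structure in [9]. The well-posedness results among these works show that the property is inherited from the noise-free system.

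Here the noise also enters the principal part of the equation, as it does for a randomly advected medium. Noise of this kind was studied for hyperbolic systems on the whole space in [1] and for scalar transport on bounded domains in [13]. Goodair [6] recently showed that it can rule out strong solutions of the Navier–Stokes equations with no-slip boundary. We are not aware of earlier results on its effect on the input–output well-posedness of hyperbolic systems.

Under the standing Assumption 1.2, the paper makes two contributions. Theorem 3.6 proves well-posedness, with adapted inputs and an additional Lipschitz multiplicative noise, under a condition that is checked at each endpoint. Theorem 3.7 shows that well-posedness is not always inherited: it fails at a lossless, observed endpoint where every group of coupled waves has zero or outward mean velocity. For irreducible noise and $P_1$ of signature zero, the two theorems give the necessary and sufficient condition of Corollary 3.8.

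The guiding heuristic comes from radiative transfer [18]. At distance $\zeta$ from an endpoint, a wave of frequency $\xi$ is scattered at a rate of order $\zeta^2\xi^2$. High frequencies therefore perform a random walk in a thin layer, and they return to the boundary many times unless the walk drifts inwards. The proofs do not pass to a kinetic limit. They turn strict sub- and supersolutions of a matrix half-space problem into Lyapunov functionals for the stochastic equation.

Several tools are borrowed. These are Friedrichs mollifiers [5], the double commutator cancellation for transport noise [16, 14], and perturbed test functions [15]. The role of the mean drift in half-space problems is classical in kinetic theory [2] and for fluid queues [17].

Section 1 describes the systems and Section 2 develops their weak solutions. Section 3 contains the main results, which are applied to a vibrating string in Section 4. Two computations are carried out in the appendices.

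## 1. Stochastic port-Hamiltonian systems with transport noise

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal X=L^2([a,b];\mathbb K^n)$ carry its usual inner product. We fix a probability space with a complete right-continuous filtration $\mathbb F=(\mathcal F_t)$. It carries real Brownian motions $\beta_k$, $k\ge1$, and a $Q$-Wiener process $w$ in a separable Hilbert space $Z$, all relative to $\mathbb F$ and mutually independent. We write $L_2^0$ for the Hilbert–Schmidt operators from $Q^{1/2}Z$ to $\mathcal X$, and $L^2_{\mathbb F}(Y)$ for the square integrable progressively measurable $Y$-valued processes on $[0,T]$. Stochastic calculus is used as in [3].

Let $P_1$ be Hermitian and invertible, $P_0$ skew-Hermitian and $\mathcal H(\zeta)$ positive definite. We choose a factorization $\mathcal H=\Theta^*\Theta$, for instance $\Theta=\mathcal H^{1/2}$, and take $x=\Theta\varepsilon$ as the state. The energy is then $\frac12\|x\|^2$, and the port-Hamiltonian operator becomes
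$$\mathcal Af=\Theta P_1(\Theta^*f)'+\Theta P_0\Theta^*f .\tag{1.1}$$
Its leading coefficient is $P=\Theta P_1\Theta^*$. Put
$$V_a=-P(a),\qquad V_b=P(b),\qquad \Gamma=\operatorname{diag}(V_a,V_b),\qquad \gamma f=(f(a),f(b)).$$
The eigenvalues of $V_e$ are the wave velocities at the endpoint $e$, counted positively towards the interior. For Lipschitz $\Theta$ and $f,g\in H^1$,
$$\langle\mathcal Af,g\rangle+\langle f,\mathcal Ag\rangle=\langle\Gamma\gamma f,\gamma g\rangle.\tag{1.2}$$
The boundary flow and effort associated with $v=(v_a,v_b)\in\mathbb K^{2n}$ are given by the invertible map
$$Rv=\begin{bmatrix}f_\partial\\ e_\partial\end{bmatrix}=\frac1{\sqrt2}\begin{bmatrix}P_1(\Theta(b)^*v_b-\Theta(a)^*v_a)\\ \Theta(b)^*v_b+\Theta(a)^*v_a\end{bmatrix}.$$

**Definition 1.1.** A stochastic port-Hamiltonian system (SPHS) with transport noise is a system
$$dx=\mathcal Ax\,dt+\sum_kB_kx\circ d\beta_k+H(x)\,dw,\qquad x(0)=x_0,\tag{1.3}$$
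$$W_BR\gamma x=\begin{bmatrix}u\\0\end{bmatrix},\qquad y=W_CR\gamma x,\tag{1.4}$$
where $u(t)\in\mathbb K^m$, $W_B\in\mathbb K^{n\times2n}$, $W_C\in\mathbb K^{p\times2n}$ and
$$B_kf=G_kf'+\tfrac12G_k'f+N_kf.$$
The expression $B_kx\circ d\beta_k$ stands for $B_kx\,d\beta_k+\frac12B_k^2x\,dt$.

All results below are subject to the following hypotheses.

**Assumption 1.2.**

1. $\Theta$ is Lipschitz and invertible on $[a,b]$.
2. $W_B$ has rank $n$ and $W_B\Sigma W_B^*\ge0$, where $\Sigma=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$.
3. $H:\mathcal X\to L_2^0$ is Lipschitz.
4. The matrix functions $G_k$ are Hermitian, the $N_k$ are skew-Hermitian, and the numbers $\nu_k=\|G_k\|_{W^{2,\infty}}+\|N_k\|_{W^{1,\infty}}$ are square summable. Moreover $G_k(a)=G_k(b)=0$ and
$$\sum_k[G_k,G_k']=0.\tag{1.5}$$

Condition 2 says that $\mathcal N=\ker(W_BR)$ has dimension $n$ and that $\langle\Gamma v,v\rangle=2\operatorname{Re}\langle f_\partial,e_\partial\rangle\le0$ on $\mathcal N$, see [7, Chapter 7]. The vanishing of $G_k$ at the endpoints is equivalent to the skew-symmetry of $B_k$ on all of $H^1$. Thus the transport noise creates no energy and does not alter the power at the ports.

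**Remark 1.3.** Identity (1.5) holds if each $G_k$ is diagonal, or is a scalar function times a constant matrix. Different $G_k$ need not commute.

It can also be achieved through the choice of $\Theta$. Suppose that there are finitely many smooth $G_k$ and that, at each $\zeta\in[a,b]$, only scalar matrices commute with all $\tilde G_k=G_k/((\zeta-a)(b-\zeta))$. Then $\sum_k[\tilde G_k,[\tilde G_k,A]]=\sum_k[\tilde G_k,\tilde G_k']$ has a unique traceless solution $A(\zeta)$, which is smooth and skew-Hermitian. Let $\Upsilon'=\Upsilon A$ and $\Upsilon(a)=I$. Replacing $\Theta$ by $\Upsilon\Theta$ turns $G_k$ into $\Upsilon G_k\Upsilon^*$, and the sum in (1.5) into $\Upsilon\sum_k[G_k,G_k'+[A,G_k]]\Upsilon^*=0$.

In the proofs we rescale $[a,b]$ to $[0,1]$ and treat only the left endpoint. The reflection $\zeta\mapsto1-\zeta$ handles the other one.

## 2. Weak solutions and energy balance

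The state has no pointwise boundary values, so these are made part of the unknown.

**Definition 2.1.** Let $\Phi\in L^2_{\mathbb F}(L_2^0)$. A *trajectory driven by $\Phi$* consists of a bounded family $x(t)\in L^2(\Omega,\mathcal F_t;\mathcal X)$, $t\in[0,T]$, representing an element of $L^2_{\mathbb F}(\mathcal X)$, and of a process $v\in L^2_{\mathbb F}(\mathbb K^{2n})$. For every $t$ and $g\in H^2$ they must satisfy, almost surely,
$$\begin{aligned}\langle x(t),g\rangle={}&\langle x(0),g\rangle+\int_0^t\Big(\big\langle x,-\mathcal Ag+\tfrac12\textstyle\sum_kB_k^2g\big\rangle+\langle\Gamma v,\gamma g\rangle\Big)d\sigma\\&-\sum_k\int_0^t\langle x,B_kg\rangle\,d\beta_k+\int_0^t\langle\Phi\,dw,g\rangle.\end{aligned}\tag{2.1}$$
A *solution* of (1.3)–(1.4) is a trajectory with $\Phi=H(x)$, $x(0)=x_0$ and $W_BRv=(u,0)$. Its output is $y=W_CRv$.

By (1.2), a strong solution is a solution with $v=\gamma x$. The next lemma shows that $v$ is always the trace of $x$ in a strong sense. Fix $\rho\in C_c^\infty(0,1)$ with $\rho\ge0$ and integral one, and set
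$$(\rho_\delta f)(\zeta)=\int_0^1\rho(r)f((1-\delta)\zeta+\delta r)\,dr,\qquad 0<\delta<\tfrac12 .$$

**Lemma 2.2.** *For every trajectory, $x_\delta=\rho_\delta x$ takes values in $C^\infty([0,1];\mathbb K^n)$ and satisfies, in $\mathcal X$,*
$$dx_\delta=\Big(\mathcal Ax_\delta+\sum_k\big(\tfrac12B_k^2x_\delta+B_kd_k\big)+d_0\Big)dt+\sum_k(B_kx_\delta+d_k)\,d\beta_k+\rho_\delta\Phi\,dw.\tag{2.2}$$
*The processes $d_k$ depend on $\delta$, and $\|d_k\|_{H^1}\le C_\delta\nu_k\|x\|$ for $k\ge1$. As $\delta\to0$,*
$$\mathbb E\int_0^T\Big(\sum_{k\ge0}\|d_k\|^2+|\gamma x_\delta-v|^2\Big)dt\to0 .$$

The proof is in Appendix A. Whenever Itô's formula is applied below to a bounded quadratic form of $x_\delta$, the stochastic integrals are martingales. This follows from $\mathbb E\sup_t\|x_\delta(t)\|^2<\infty$ and the Burkholder–Davis–Gundy (BDG) inequality. For a trajectory we write
$$\mathcal I(t)=\mathbb E\|x(0)\|^2+\mathbb E\|x(t)\|^2+\mathbb E\int_0^t\big(\|x\|^2+\|\Phi\|^2_{L_2^0}\big)d\sigma .$$

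**Proposition 2.3.**

1. *For every trajectory, $x$ has a modification in $L^2(\Omega;C([0,T];\mathcal X))$, and*
$$\|x(t)\|^2=\|x(0)\|^2+\int_0^t\big(\langle\Gamma v,v\rangle+\|\Phi\|^2_{L_2^0}\big)d\sigma+2\operatorname{Re}\int_0^t\langle\Phi\,dw,x\rangle.\tag{2.3}$$
*In particular, (1.3)–(1.4) has at most one solution.*

2. *Let $M$ be a Hermitian Lipschitz matrix function commuting with $P$ and with all $G_k$, so that $C_k=[B_k,M]$ is a matrix function. Assume that $[G_k,C_k]=0$ and $\sum_k\|C_k\|^2_{W^{1,\infty}}<\infty$. Then there is a constant $C$ such that all trajectories satisfy*
$$\Big|\mathbb E\int_0^t\sum_{e\in\{a,b\}}\langle V_eM(e)v_e,v_e\rangle\,d\sigma\Big|\le C\,\mathcal I(t).\tag{2.4}$$

*Proof.* We start with the second assertion and put $f=x_\delta$. Since $MP$ is Hermitian and Lipschitz,
$$2\operatorname{Re}\langle\mathcal Af,Mf\rangle=\sum_e\langle V_eM(e)f(e),f(e)\rangle+O(\|f\|^2).$$
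By the skew-symmetry of $B_k$, the $k$-th noise contributes to the drift of $\langle Mf,f\rangle$ the amount
$$\begin{aligned}&\operatorname{Re}\langle B_k^2f+2B_kd_k,Mf\rangle+\langle M(B_kf+d_k),B_kf+d_k\rangle\\&\qquad=\tfrac12\langle[B_k,C_k]f,f\rangle-2\operatorname{Re}\langle d_k,C_kf\rangle+\langle Md_k,d_k\rangle.\end{aligned}$$
As $[G_k,C_k]=0$, the operator $[B_k,C_k]$ is bounded, with norm $O(\nu_k\|C_k\|_{W^{1,\infty}})$. Taking expectations and letting $\delta\to0$ gives (2.4).

For $M=I$, the same computation and (1.2) give
$$\begin{aligned}d\|f\|^2={}&\Big(\langle\Gamma\gamma f,\gamma f\rangle+2\operatorname{Re}\langle d_0,f\rangle+\sum_{k\ge1}\|d_k\|^2+\|\rho_\delta\Phi\|^2_{L_2^0}\Big)dt\\&+2\operatorname{Re}\sum_{k\ge1}\langle d_k,f\rangle d\beta_k+2\operatorname{Re}\langle\rho_\delta\Phi\,dw,f\rangle.\end{aligned}$$
Equation (2.2) is linear, so this formula also applies to $x_\delta-x_{\delta'}$, with the differences of the $d_k$ and of the $\rho_\delta\Phi$. Lemma 2.2 and the BDG inequality show that $(x_\delta)$ is Cauchy in $L^2(\Omega;C([0,T];\mathcal X))$. Passing to the limit yields (2.3).

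The difference of two solutions has $v\in\mathcal N$. Its state vanishes by (2.3) and Gronwall's lemma, and then $v=0$ by Lemma 2.2. ∎

The matrix $\Gamma$ has $n$ positive and $n$ negative eigenvalues. Hence there are linear coordinates $(v^+,v^-)\in\mathbb K^n\times\mathbb K^n$ in which $\langle\Gamma v,v\rangle=|v^+|^2-|v^-|^2$. In these coordinates $\mathcal N$ is the graph $v^+=Uv^-$ of a contraction $U$. The boundary condition is the case $r=1$ of
$$v^+=rUv^-+Ju,\tag{2.5}$$
for a suitable matrix $J$.

**Proposition 2.4.** *Let $0\le r<1$. For all $x_0\in L^2(\Omega,\mathcal F_0;\mathcal X)$, $u\in L^2_{\mathbb F}(\mathbb K^m)$ and $\Phi\in L^2_{\mathbb F}(L_2^0)$, there is a trajectory driven by $\Phi$ that starts at $x_0$ and satisfies (2.5).*

*Proof.* Let $\pi_j$ be the orthogonal projection onto the polynomials of degree at most $j$. We seek $x_j$ in its range, with $x_j(0)=\pi_jx_0$, such that (2.1) holds for all $g$ in that range. Here $v_j$ is defined by $v_j^-=(\gamma x_j)^-$ and (2.5). This is a finite-dimensional linear Itô equation, so it has a solution.

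Since $\|\pi_jB_kx_j\|\le\|B_kx_j\|$, the drift of $\|x_j\|^2$ is at most $\|\Phi\|_{L_2^0}^2$ plus
$$-\langle\Gamma\gamma x_j,\gamma x_j\rangle+2\operatorname{Re}\langle\Gamma v_j,\gamma x_j\rangle=\langle\Gamma v_j,v_j\rangle-|(v_j-\gamma x_j)^+|^2\le-c_r|v_j|^2+C_r|u|^2,$$
with $c_r>0$. Thus $\sup_t\mathbb E\|x_j(t)\|^2+\mathbb E\int_0^T|v_j|^2dt$ is bounded, and a subsequence of $(x_j,v_j)$ converges weakly in $L^2_{\mathbb F}$ to some $(x,v)$.

For fixed $t$ and a polynomial $g$, the integrals in (2.1) are continuous affine functions of $(x,v)$ with values in $L^2(\Omega)$, so they converge weakly. It follows that $x_j(t)$ converges weakly in $L^2(\Omega,\mathcal F_t;\mathcal X)$ for every $t$. The limits represent $x$ and satisfy (2.1) for polynomials, and hence for all $g\in H^2$. Condition (2.5) passes to the limit. ∎

## 3. Well-posedness

We use the following strengthening of the notion in [10].

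**Definition 3.1.** The SPHS (1.3)–(1.4) is *well-posed* if, for every $T>0$, there is $m_T$ with the following property. For all $x_0\in L^2(\Omega,\mathcal F_0;\mathcal X)$ and $u\in L^2_{\mathbb F}(\mathbb K^m)$ there is a unique solution, and
$$\mathbb E\sup_{t\le T}\|x(t)\|^2+\mathbb E\int_0^T|y|^2dt\le m_T\Big(\mathbb E\|x_0\|^2+\mathbb E\int_0^T|u|^2dt+\|H(0)\|^2_{L_2^0}\Big).\tag{3.1}$$

Let $S=P|P|^{-1}$ be the sign of $P$, which is a Lipschitz function. A nonzero subspace of $\mathbb K^n$ is called *invariant at $e$* if it is invariant under $V_e$ and under all $G_k'(e)$.

**Definition 3.2.** An endpoint $e\in\{a,b\}$ is

- *damped* if $\langle\Gamma v,v\rangle\le-c|v_e|^2$ on $\mathcal N$ for some $c>0$;
- *lossless* if $\langle V_ev_e,v_e\rangle=0$ on $\mathcal N$;
- *decoupled* if, on a neighbourhood of $e$, each $G_k$ commutes with $S$ and with the matrix function $[B_k,S]$, and the $W^{1,\infty}$-norms of the $[B_k,S]$ are square summable;
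- *repelling* if $\operatorname{Tr}(V_e|_{\mathcal V})>0$ for every subspace $\mathcal V$ invariant at $e$;
- *trapping* if $\operatorname{Tr}(V_e|_{\mathcal V})\le0$ for every subspace $\mathcal V$ invariant at $e$.

The noise is *irreducible at $e$* if $\mathbb K^n$ is the only subspace invariant at $e$.

An endpoint is decoupled in each of the following cases: all $B_k$ vanish near it; $S$ is constant near it and commutes with all $G_k$ and $N_k$; all $G_k$ are scalar and $\Theta\in W^{2,\infty}$. An endpoint with irreducible noise is either repelling or trapping.

### 3.1. The boundary layer

Write $V=V_a$ and $g_k=-\frac12G_k'(0)$. Let $\mathfrak B$ be the real space of Hermitian matrices commuting with $V$, with the inner product $\operatorname{Tr}[YY']$. Let $\Pi$ take a matrix to its block diagonal part with respect to the eigenspaces of $V$. For $Y\in\mathfrak B$ define
$$L_0Y=\tfrac16\sum_k[g_k,[g_k,Y]],\qquad LY=\Pi L_0Y.$$
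The operator $L$ is symmetric on $\mathfrak B$, and $\operatorname{Tr}[Y\,LY]=\frac16\sum_k\|[g_k,Y]\|_{HS}^2$.

The natural variable near the endpoint is $s=\zeta^{-1/2}$. Fix a real smooth cutoff $\chi$ that equals $1$ near $0$ and $0$ near $1$. Define an isometry $\mathcal U:\mathcal X\to L^2(\mathbb R;\mathbb K^n)$ and its localization $\Xi$ by
$$(\mathcal Uf)(s)=\sqrt2\,s^{-3/2}f(s^{-2})\,\mathbf 1_{s>1},\qquad \Xi f=\mathcal U(\chi f).$$
For a matrix function $F$ on $[0,\infty)$, let $\widehat F$ be the Fourier multiplier on $L^2(\mathbb R;\mathbb K^n)$ with symbol $F(\xi^2)$. Let $W_\kappa$ be the multiplier with symbol $e^{-\kappa\xi^2}$.

Given $\kappa>0$, we call a smooth function $F:[0,\infty)\to\mathfrak B$ a *$\kappa$-profile* if $F$ and all its derivatives are $O(e^{-\kappa\tau})$ and if, for some $c>0$,
$$VF'(\tau)-LF(\tau)\ge c\,e^{-\kappa\tau}I,\qquad\tau\ge0.\tag{3.2}$$

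**Proposition 3.3.** *Let $F$ be a $\kappa$-profile. There are a constant $C$ and a bounded self-adjoint operator $\mathcal O$ on $L^2(\mathbb R;\mathbb K^n)$, with $\mathcal O-\widehat F$ compact, such that the following holds. For every trajectory, every $t\le T$ and every $\ell\ge1$, the process $\psi=\Xi x$ satisfies*
$$\mathbb E\langle\mathcal O\psi,\psi\rangle\Big|_0^t\ge\mathbb E\int_0^t\Big(\langle VF(0)v_a,v_a\rangle-C\|x\|^2-C\|\Phi\|^2_{L_2^0}\Big)d\sigma,\tag{3.3}$$
$$\ell^2\,\mathbb E\int_0^t\|\mathbf 1_{s>2\ell}W_\kappa\psi\|^2d\sigma\le C\Big(\mathcal I(t)+\mathbb E\int_0^t|v_a|^2d\sigma\Big).\tag{3.4}$$

The proof is in Appendix B. The proposition reduces the analysis of the endpoint to the construction of profiles.

**Lemma 3.4.**

1. *If $a$ is trapping, then for all small $\kappa>0$ there is $Y_\kappa\in\mathfrak B$ such that $e^{-\kappa\tau}Y_\kappa$ is a $\kappa$-profile, and $Y_\kappa\to I$ as $\kappa\to0$.*
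2. *If $a$ is repelling, then there are $\kappa>0$, a $\kappa$-profile $F$ and $\theta\in\mathbb R$ such that $V(F(0)+\theta I)$ is positive definite.*

*Proof. Step 1.* Split $\mathbb K^n$ orthogonally into minimal subspaces invariant at $a$, and let $\mathcal V$ be one of them. The elements of $\mathfrak B$ supported on $\mathcal V$ form a space that is invariant under the symmetric map $Y\mapsto\kappa VY+LY$. On this space the kernel of $L$ is spanned by $I_{\mathcal V}$, because the eigenspaces of any element of the kernel are invariant at $a$.

For small $\kappa$ the lowest eigenvalue $\mu(\kappa)$ of the map is therefore simple, it has an eigenvector tending to $I_{\mathcal V}$, and
$$\mu(\kappa)=\kappa\,\frac{\operatorname{Tr}(V|_{\mathcal V})}{\dim\mathcal V}+O(\kappa^2).$$
In the repelling case $\mu(\kappa)>0$ for small $\kappa>0$. In the trapping case the Rayleigh quotient of $I_{\mathcal V}$ gives $\mu(\kappa)\le0$. Equality would make $I_{\mathcal V}$ a null vector, which is impossible because $V$ is invertible. So $\mu(\kappa)<0$.

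Summing the eigenvectors over the minimal subspaces, we obtain $Y_\kappa\to I$ such that $\kappa VY_\kappa+LY_\kappa$ is positive definite in the repelling case and negative definite in the trapping case. This proves the first assertion.

*Step 2.* Let $a$ be repelling, and fix such a $\kappa$ with $Y=Y_\kappa>0$. We construct the matrix analogue of the return probability of a fluid queue. Write
$$LF=\alpha F+F\alpha-\Psi(F),\qquad \alpha=\tfrac16\Pi\sum_kg_k^2,\qquad\Psi(F)=\tfrac13\Pi\sum_kg_kFg_k.$$
Put $E_\tau X=e^{\tau V^{-1}\alpha}Xe^{\tau V^{-1}\alpha}$. The maps $E_\tau$ and $|V|^{-1}\Psi$ preserve the order of $\mathfrak B$. Let the subscripts $\pm$ denote restriction to the positive and negative spectral subspaces of $V$, and define
$$(\mathcal KF)_-(\tau)=(E_\tau I)_-+\int_0^\tau\big(E_{\tau-\sigma}|V|^{-1}\Psi(F(\sigma))\big)_-\,d\sigma,$$
$$(\mathcal KF)_+(\tau)=\int_\tau^\infty\big(E_{\tau-\sigma}|V|^{-1}\Psi(F(\sigma))\big)_+\,d\sigma.$$
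The map $\mathcal K$ is monotone. By variation of constants, $\mathcal K\bar F\le\bar F$ whenever $\bar F\ge0$, $V\bar F'\le L\bar F$ and $\bar F_-(0)\ge I$. Both $I$ and $Ce^{-\kappa\tau}Y$, with $C$ large, have these properties.

The iterates $\mathcal K^j0$ thus increase to a fixed point $F_0$, which satisfies
$$VF_0'=LF_0,\qquad (F_0(0))_-=I,\qquad 0\le F_0\le I,\qquad F_0\le Ce^{-\kappa\tau}Y.$$
By the differential equation, all derivatives of $F_0$ are $O(e^{-\kappa\tau})$. The nonnegative function $I-F_0$ solves the same equation, so for large $l$
$$(I-F_0(0))_+\ge\big(E_{-l}(I-F_0(l))\big)_+>0.$$
Choose $\theta<1$ with $(F_0(0))_+<\theta I$. Then $V(\theta I-F_0(0))>0$, and $F=-F_0-\epsilon e^{-\kappa\tau}Y$ has the required properties for small $\epsilon>0$. ∎

### 3.2. Damped, decoupled and repelling endpoints

The following hidden regularity estimate does not involve the boundary conditions.

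**Lemma 3.5.** *If $e$ is decoupled or repelling, then there is a constant $C$ such that $\mathbb E\int_0^t|v_e|^2d\sigma\le C\,\mathcal I(t)$ for all trajectories and all $t\le T$.*

*Proof.* Let $e=a$. In the decoupled case, take $\chi$ with small support and apply (2.4) to $M=\chi^2S$. This is allowed because $[B_k,M]=(\chi^2)'G_kS+\chi^2[B_k,S]$. The estimate follows from $V_aM(a)=-|P(a)|$.

In the repelling case, take $F$ and $\theta$ from Lemma 3.4. Inequality (3.3) bounds $\mathbb E\int_0^t\langle VF(0)v_a,v_a\rangle d\sigma$ from above by $C\,\mathcal I(t)$. Inequality (2.4) with $M=\chi^2I$ does the same for $\theta\,\mathbb E\int_0^t\langle Vv_a,v_a\rangle d\sigma$. Adding the two bounds proves the claim. ∎

**Theorem 3.6 (Well-posedness of SPHSs with transport noise).** *Let Assumption 1.2 hold, and suppose that each of the two endpoints is damped, decoupled or repelling. Then the SPHS (1.3)–(1.4) is well-posed for every $W_C$. Its state has continuous paths and obeys the energy balance (2.3).*

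*Proof. Step 1.* Fix $\Phi\in L^2_{\mathbb F}(L_2^0)$ and $r<1$, and let $(x,v)$ be the trajectory of Proposition 2.4. No constant below depends on $r$. Let $v^0\in\mathcal N$ have the same component $v^-$ as $v$. Then
$$\langle\Gamma v,v\rangle\le\langle\Gamma v^0,v^0\rangle-(1-r^2)|Uv^-|^2+C|u|(|v|+|u|),$$
$$|v-v^0|^2\le C(1-r^2)|Uv^-|^2+C|u|^2.$$
Hence, for some $c>0$,
$$\langle\Gamma v,v\rangle\le-c\sum_{e\text{ damped}}|v_e|^2+C|u|(|v|+|u|).$$
By (2.3), both $\sup_{\sigma\le t}\mathbb E\|x(\sigma)\|^2$ and $\mathbb E\int_0^t|v_e|^2d\sigma$, for damped $e$, are bounded by a multiple of
$$\mathbb E\|x_0\|^2+\mathbb E\int_0^t\big(\|\Phi\|^2_{L_2^0}+|u|(|v|+|u|)\big)d\sigma.$$
Lemma 3.5 extends this bound to the remaining endpoints, with a constant depending on $T$. Young's inequality absorbs the term $|u||v|$, and we obtain, for $t\le T$,
$$\mathbb E\|x(t)\|^2+\mathbb E\int_0^t|v|^2d\sigma\le C_T\Big(\mathbb E\|x_0\|^2+\mathbb E\int_0^t\big(|u|^2+\|\Phi\|^2_{L_2^0}\big)d\sigma\Big).\tag{3.5}$$

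*Step 2.* Let $r\to1$ and take a weak limit as in Proposition 2.4. This gives a trajectory driven by $\Phi$ that satisfies $W_BRv=(u,0)$ and (3.5). By (2.3), two trajectories with these boundary and initial data, driven by $\Phi_1$ and $\Phi_2$, satisfy
$$\mathbb E\|x_1(t)-x_2(t)\|^2\le\mathbb E\int_0^t\|\Phi_1-\Phi_2\|^2_{L_2^0}\,d\sigma.$$
The map sending $z\in L^2_{\mathbb F}(\mathcal X)$ to the state driven by $H(z)$ is thus well defined. It is a contraction for the norm with weight $e^{-\lambda t}$ when $\lambda$ is large, and its fixed point is a solution.

Uniqueness and continuity follow from Proposition 2.3. Gronwall's lemma applied to (3.5) bounds $\sup_t\mathbb E\|x(t)\|^2+\mathbb E\int_0^T|v|^2dt$ by the right-hand side of (3.1). Finally, the BDG inequality in (2.3) moves the supremum inside the expectation. ∎

When $B_k=0$ both endpoints are decoupled. The diagonalization hypothesis of [10] makes $\mathcal H$ of class $C^1$, and a constant $H\in\mathcal L(Z,\mathcal X)$ satisfies $\|H\|^2_{L_2^0}\le\|H\|^2\operatorname{Tr}[Q]$. For smooth compatible data, the solutions in [10, Theorem 3.5] are strong, so they coincide with ours. That theorem is therefore a special case of Theorem 3.6.

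### 3.3. Trapping endpoints

**Theorem 3.7 (Ill-posedness by trapping).** *Let Assumption 1.2 hold with $H$ constant, possibly zero. Suppose that an endpoint $e$ is trapping and lossless, and that it is observed in the sense that $|v_e|\le C|W_CRv|$ on $\mathcal N$. Then the SPHS is not well-posed. More precisely, there are no $T>0$ and $C_0$ such that, for $u=0$ and every deterministic $x_0\in C_c^\infty((a,b);\mathbb K^n)$, a solution exists and satisfies $\mathbb E\int_0^T|y|^2dt\le C_0(1+\|x_0\|^2)$.*

*Proof.* Suppose that such $T$ and $C_0$ exist, and let $e=a$. Subtracting the solution that starts at zero, we find for each $x_0\in C_c^\infty$ of norm one a trajectory with $\Phi=0$, $v\in\mathcal N$ and
$$\mathbb E\int_0^T|v_a|^2dt\le C_1,$$
where $C_1$ does not depend on $x_0$. By (2.3), $\|x(t)\|\le1$ almost surely.

*Step 1.* By Lemma 3.4 we may fix $\kappa$ such that $Y=Y_\kappa$ satisfies $Y\ge\frac12I$ and $|V|\,|Y-I|\,C_1\le\frac18$. Apply Proposition 3.3 to $F=e^{-\kappa\tau}Y$, for which $\widehat F=YW_\kappa$. Since the endpoint is lossless, $\langle VYv_a,v_a\rangle=\langle V(Y-I)v_a,v_a\rangle$. Therefore
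$$\mathbb E\langle\mathcal O\psi(t),\psi(t)\rangle\ge\langle\mathcal O\psi(0),\psi(0)\rangle-\tfrac18-C_2t,\qquad\mathbb E\int_0^T\|\mathbf 1_{s>2\ell}W_\kappa\psi\|^2dt\le\frac{C_2}{\ell^2},\tag{3.6}$$
with $C_2$ independent of $x_0$ and $\ell$.

Choose $\phi\in C_c^\infty(\mathbb R;\mathbb K^n)$ with $\|\phi\|=1$ and $\langle W_\kappa\phi,\phi\rangle\ge\frac34$. A sufficiently wide bump will do. Take translates $\phi_j$ of $\phi$ whose supports are disjoint, tend to $+\infty$ and lie where $\chi(s^{-2})=1$. Then $\phi_j=\Xi x_0^j$ for an orthonormal sequence $x_0^j\in C_c^\infty$. Let $x^j$ be the corresponding states and $\psi^j=\Xi x^j$.

Since $\mathcal O-YW_\kappa$ is compact, $\langle\mathcal O\phi_j,\phi_j\rangle\to\langle YW_\kappa\phi,\phi\rangle\ge\frac38$. With $t_0=\min(T,1/(8C_2))$, the first inequality in (3.6) gives
$$\liminf_{j\to\infty}\mathbb E\int_0^{t_0}\langle\mathcal O\psi^j,\psi^j\rangle\,dt\ge\frac{t_0}8.\tag{3.7}$$

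*Step 2.* Fix $t$. By linearity and (2.3), almost surely
$$\Big\|\sum_jc_jx^j(t)\Big\|^2\le\sum_j|c_j|^2$$
for all finite sequences $(c_j)$ in a countable dense subset of $\mathbb K$, and hence for all finite sequences. Thus $\sum_j|\langle x^j(t),g\rangle|^2\le\|g\|^2$ for every $g$, and $\psi^j(t)\to0$ weakly, almost surely.

The operator $\mathbf 1_{s<2\ell}W_\kappa\mathbf 1_{s>1}$ is Hilbert–Schmidt. Dominated convergence and the second inequality in (3.6) give
$$\limsup_j\mathbb E\int_0^T\|W_\kappa\psi^j\|^2dt\le C_2\ell^{-2}$$
for every $\ell\ge1$, so this limit is zero. As $\mathcal O-YW_\kappa$ is compact, the left-hand side of (3.7) vanishes. This is a contradiction. ∎

**Corollary 3.8 (Sharp criterion).** *Let Conditions 1 and 4 of Assumption 1.2 hold. Suppose that the noise is irreducible at both endpoints and that $P_1$ has as many positive as negative eigenvalues. Then the SPHS is well-posed for every $W_C$ and all $W_B$, $H$ satisfying Conditions 2 and 3 if and only if*
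$$\operatorname{Tr}[P_1\mathcal H(a)]<0<\operatorname{Tr}[P_1\mathcal H(b)].\tag{3.8}$$

*Proof.* Since $\operatorname{Tr}P=\operatorname{Tr}[P_1\mathcal H]$, condition (3.8) says that both endpoints are repelling. In that case Theorem 3.6 applies.

Otherwise one endpoint is trapping. By the signature assumption, each form $\langle V_e\cdot,\cdot\rangle$ vanishes on a subspace $\mathcal N_e$ of dimension $n/2$. Choose $W_B$ with $\mathcal N=\mathcal N_a\times\mathcal N_b$, choose $W_C$ with $W_CR$ injective on $\mathcal N$, and take $H=0$. Theorem 3.7 shows that this system is not well-posed. ∎

## 4. Application to a randomly advected string

Let $\mathbb K=\mathbb R$. Consider a string with displacement $z$, whose density $\varrho$ and Young's modulus $\mathcal T$ are positive and Lipschitz. With $\varepsilon=(\varrho z_t,z_\zeta)$ we have
$$P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad P_0=0,\qquad\Theta=\operatorname{diag}(\varrho^{-1/2},\mathcal T^{1/2}),\qquad P=\sqrt{\mathcal T/\varrho}\;P_1.$$
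As in [10, Section 4], a force is applied at $a$, the velocity is measured there, and a damper is attached at $b$:
$$(\mathcal Tz_\zeta)(a)=u,\qquad(\mathcal Tz_\zeta+z_t)(b)=0,\qquad y=z_t(a).$$
Let $H\in L_2^0$ be constant. We add finitely many transport noises with $N_k=0$ and $G_k=\sigma_kM_k$. The $M_k$ are constant symmetric matrices, and the functions $\sigma_k\in W^{2,\infty}$ vanish at $a$ and $b$ and satisfy $\sigma_k'(a)\ne0$.

**Proposition 4.1.** *This system is well-posed if and only if every $M_k$ commutes with $P_1$.*

*Proof.* On $\mathcal N$ we have $\langle V_av_a,v_a\rangle=0$ and $\langle\Gamma v,v\rangle=-2z_t(b)^2$. Moreover $v_b$ is determined by $z_t(b)$, and $v_a$ by $y$. So Assumption 1.2 holds, $b$ is damped, and $a$ is lossless and observed.

If all $M_k$ commute with $S=P_1$, then $a$ is decoupled and Theorem 3.6 applies. If some $M_k$ does not, then it leaves neither eigenline of $P_1$ invariant, so the noise is irreducible at $a$. As $\operatorname{Tr}V_a=0$, the endpoint is trapping and Theorem 3.7 applies. ∎

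For a single noise with $M_1=\operatorname{diag}(1,1+\epsilon)$, the two components of the state are advected by proportional velocity fields. The system is well-posed for $\epsilon=0$ and for no other value, however small and smooth $\sigma_1$ may be.

Both sides of (3.8) occur already for two counter-propagating waves. Take $P_1=\operatorname{diag}(1,-1)$, a Lipschitz density $\mathcal H=\operatorname{diag}(h_1,h_2)$ with $\Theta=\mathcal H^{1/2}$, and a constant $H$. Let there be one noise $G_1=\sigma_1\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ as above, with $\sigma_1'(a)\sigma_1'(b)\neq0$. Control $h_1\varepsilon_1-h_2\varepsilon_2$ and observe $h_1\varepsilon_1$ at both ends. Both endpoints are lossless and observed, and the noise is irreducible there. By Theorems 3.6 and 3.7, the system is well-posed exactly when $h_1(a)<h_2(a)$ and $h_1(b)>h_2(b)$.

## 5. Conclusion and open questions

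With transport noise, dissipativity of the boundary conditions no longer guarantees well-posedness. Under Assumption 1.2, for irreducible noise and $P_1$ of signature zero, the guarantee survives exactly when the mean wave velocity points inwards at both ends.

Three situations are not decided here. The first is an undamped endpoint that is neither decoupled, repelling nor trapping. The second is a trapping endpoint that is neither damped, decoupled nor lossless. The third is a noise that does not vanish at the boundary, or for which no choice of $\Theta$ gives (1.5).

## Appendix A. Proof of Lemma 2.2

*Step 1: the equation.* The operator $\rho_\delta$ has the kernel
$$K(\zeta,\eta)=\delta^{-1}\rho\big((\eta-(1-\delta)\zeta)/\delta\big).$$
This kernel is smooth, vanishes for $\eta$ near $0$ and $1$, and is supported in $|\eta-\zeta|\le\delta$. It satisfies $\partial_\zeta K=-(1-\delta)\partial_\eta K$ and $|\partial_\eta^jK|\le C\delta^{-1-j}$. Also $\rho_\delta\to I$ strongly in each $H^j$.

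After integration by parts, $\rho_\delta\mathcal A$, $\rho_\delta B_k$ and $\rho_\delta B_k^2$ extend to bounded maps from $\mathcal X$ into each $H^j$. For fixed $\delta$ and $j$, their norms are $O(1)$, $O(\nu_k)$ and $O(\nu_k^2)$. Put $\mathcal C_k=[\rho_\delta,B_k]$. Then
$$\rho_\delta B_k^2=B_k^2\rho_\delta+2B_k\mathcal C_k+[\mathcal C_k,B_k].$$
Testing (2.1) with $K(\zeta,\cdot)$ times a constant vector therefore gives (2.2), with
$$d_k=\mathcal C_kx,\qquad d_0=[\rho_\delta,\mathcal A]x+\tfrac12\sum_k[\mathcal C_k,B_k]x.$$

*Step 2: the commutators.* The kernel of $[P\partial_\zeta,\rho_\delta]$ is
$$(P(\eta)-(1-\delta)P(\zeta))\partial_\eta K+P'(\eta)K=O(\delta^{-1}).$$
We now drop the index $k$. Taking the commutator of $B$ with an integral operator changes its kernel $\tilde K$ into
$$G(\zeta)\partial_\zeta\tilde K+\partial_\eta\tilde K\,G(\eta)+\big(\tfrac12G'+N\big)(\zeta)\tilde K+\tilde K\big(\tfrac12G'-N\big)(\eta).$$
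So $[B,\rho_\delta]$ has the kernel $A\,\partial_\eta K+MK=O(\nu\delta^{-1})$, where, on the support of $K$,
$$A=G(\eta)-(1-\delta)G(\zeta)=O(\nu\delta),$$
$$M=\tfrac12G'(\zeta)+\tfrac12G'(\eta)+N(\zeta)-N(\eta)=G'(\zeta)+O(\nu\delta).$$
Up to $O(\nu^2\delta^{-1})$, the kernel of $[B,[B,\rho_\delta]]$ is $A_2\,\partial_\eta^2K+A_1\,\partial_\eta K$, with
$$A_2=A^2+(1-\delta)[G(\eta),G(\zeta)]=(\eta-\zeta)[G',G](\zeta)+O(\nu^2\delta^2),$$
$$A_1=(G'(\eta)+M)G(\eta)-(1-\delta)G(\zeta)(G'(\zeta)+M)=2[G',G](\zeta)+O(\nu^2\delta).$$
By (1.5), the sum of these kernels over $k$ is $O(\delta^{-1})$.

Schur's test now gives $\sum_{k\ge0}\|d_k\|^2\le C\|x\|^2$, uniformly in $\delta$. The left-hand side tends to zero for $x\in H^2$, by the strong convergence of $\rho_\delta$. By density it does so for every $x\in\mathcal X$. Dominated convergence gives the assertion on the $d_k$.

*Step 3: the trace.* Let $\theta$ be a unit eigenvector of $V_a$ with eigenvalue $c\neq0$. Fix $t$, and let $t^*$ be the point of $[0,T]$ closest to $t-\delta/c$. For $\sigma$ between $t^*$ and $t$ put
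$$g(\sigma,\eta)=\delta^{-1}\rho\big((\eta+c(t-\sigma))/\delta\big)\theta.$$
On $[0,1]$ this function is supported in $[0,\delta]$, where $|G_k|\le\nu_k\delta$. It satisfies $\partial_\sigma g=P(0)\partial_\eta g$. Consequently
$$\|\partial_\sigma g-\mathcal Ag\|\le C\delta^{-1/2},\qquad\|B_kg\|\le C\nu_k\delta^{-1/2},\qquad\|B_k^2g\|\le C\nu_k^2\delta^{-1/2}.$$
By the product rule, (2.1) extends to test functions that depend smoothly on time. Use it between $t^*$ and $t$, and extend $v$ by zero outside $[0,T]$. This gives
$$\langle x_\delta(t)(0),\theta\rangle=\int_0^1\rho(r)\langle v_a(t-\delta r/c),\theta\rangle\,dr+\langle x(t^*),g(t^*)\rangle+z_\delta(t),$$
where, by Itô's isometry,
$$\mathbb E|z_\delta(t)|^2\le\frac C\delta\Big|\int_{t^*}^t\mathbb E\big(\|\mathbf 1_{[0,\delta]}x\|^2+\|\mathbf 1_{[0,\delta]}\Phi\|^2_{L_2^0}\big)d\sigma\Big|.$$
In $L^2(\Omega\times[0,T])$, the first term tends to $\langle v_a,\theta\rangle$, and $z_\delta$ tends to zero by Fubini's theorem. The second term vanishes unless $t^*\in\{0,T\}$, which happens on a set of times of measure at most $\delta/|c|$. Its squared norm is thus at most
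$$C\,\mathbb E\big(\|\mathbf 1_{[0,\delta]}x(0)\|^2+\|\mathbf 1_{[0,\delta]}x(T)\|^2\big),$$
which tends to zero. Since the eigenvectors of $V_a$ span $\mathbb K^n$, the proof is complete. ∎

## Appendix B. Proof of Proposition 3.3

In this appendix $\partial=\partial_s$, and the Sobolev norms of functions of $s$ are taken on $\mathbb R$.

*Step 1: operators in the variable $s$.* Put
$$D=s\partial+\tfrac12,\qquad\Lambda=\tfrac12sDs=\tfrac12s^3\partial+\tfrac34s^2 .$$
The generator of dilations $D$ is skew-adjoint on its maximal domain. The isometry $\mathcal U$ transforms $G\partial_\zeta+\frac12G'$ into $\tilde G\partial+\frac12\tilde G'$, where $\tilde G(s)=-\frac12s^3G(s^{-2})$. In particular it transforms $\partial_\zeta$ into $-\Lambda$, and $\zeta\partial_\zeta+\frac12$ into $-\frac12D$.

Let $\mathcal S$ be the space of smooth functions $\psi$ that decay rapidly at $-\infty$, together with all their derivatives, and for which there is a vector $\psi^\flat$ with
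$$\partial^j\big(\psi-\sqrt2\,s^{-3/2}\psi^\flat\big)=O(s^{-7/2-j})\quad\text{as }s\to+\infty,\qquad j\ge0.$$
Let $\mathcal S_+$ consist of its elements supported in $[1,\infty)$. If $f$ is smooth on $[0,1]$, then $\Xi f\in\mathcal S_+$ and $(\Xi f)^\flat=f(0)$. We have $D\mathcal S\subset\mathcal S$ and $\Lambda\mathcal S\subset L^2$, and
$$\langle\Lambda\psi,\phi\rangle+\langle\psi,\Lambda\phi\rangle=\langle\psi^\flat,\phi^\flat\rangle,\qquad\psi,\phi\in\mathcal S.\tag{B.1}$$
The operator $\widehat F$ is a convolution with an even Schwartz kernel. By Taylor's formula it preserves $\mathcal S$, and $(\widehat F\psi)^\flat=F(0)\psi^\flat$.

The letter $\mathsf m$ will denote any Fourier multiplier whose matrix symbol and its derivatives are each bounded by a polynomial times $e^{-\kappa\xi^2}$. It may change from one occurrence to the next. This class is stable under multiplication by $\partial$ and under commutators with $s$ and $D$. With $|\psi|_\kappa=\|W_{\kappa/2}D\psi\|$, we have
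$$\|\mathsf mD\psi\|_{H^2}+\|D\mathsf m\psi\|_{H^2}\le C(|\psi|_\kappa+\|\psi\|).\tag{B.2}$$
From $[s,\widehat F]=2\widehat{F'}\partial$, moving the powers of $s$ to the left gives $[\Lambda,\widehat F]=3s^2\partial^2\widehat{F'}+s\partial\,\mathsf m+\mathsf m$. Since $s^2\partial^2=D^2-2D+\frac34$, this reads
$$[\Lambda,\widehat F]=3D\widehat{F'}D+\mathsf mD+\mathsf m.\tag{B.3}$$
The same formula holds for $W_\kappa$.

Let $\omega$ be a real smooth function that vanishes for $s\le\frac12$ and equals $1/s$ for $s\ge1$. If $\mathcal O_1$ is $\mathsf m\omega$ or $\omega\mathsf m$, then for $\psi\in\mathcal S_+$
$$\|D\mathcal O_1\psi\|_{H^2}+\|\mathcal O_1D\psi\|_{H^2}\le C\|\psi\|,\qquad\|D^2\mathcal O_1\psi\|+\|D\mathcal O_1D\psi\|\le C(|\psi|_\kappa+\|\psi\|).\tag{B.4}$$
Indeed, on $\mathcal S_+$ we have $\omega D=\partial+\frac12\omega$ and $D\omega=\partial-\frac12\omega$. So $D\mathsf m\omega$ and $\mathsf m\omega D$ have the form $\mathsf m+\mathsf m\omega$. Using this twice, together with (B.2), gives (B.4) for $\mathsf m\omega$. The operators $D\omega\mathsf m$ and $\omega\mathsf mD$ are sums of terms $\varphi\mathsf m$ with $\varphi\in\{s\omega,s\omega',\omega\}$. Since $[D,\varphi]=s\varphi'$ is bounded, (B.4) follows for $\omega\mathsf m$ as well.

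*Step 2: the equation in the variable $s$.* Let $\psi_\delta=\Xi x_\delta$ and
$$\vartheta_\delta^2=\|x_\delta\|^2+\|\rho_\delta\Phi\|_{L_2^0}^2+\sum_{k\ge0}\|d_k\|^2.$$
We claim that
$$d\psi_\delta=\Big(V\Lambda\psi_\delta+\tfrac12\sum_kg_k^2D^2\psi_\delta+Dh_1+h_0\Big)dt+\sum_k(g_kD\psi_\delta+\tilde d_k)\,d\beta_k+\Xi\rho_\delta\Phi\,dw,\tag{B.5}$$
where $h_0$, $h_1$, $Dh_1$ and $\tilde d_k$ belong to $L^2$ and, uniformly in $\delta$,
$$\|h_0\|^2_{H^{-2}}+\|h_1\|^2_{H^{-2}}+\sum_k\|\tilde d_k\|^2_{H^{-2}}\le C\vartheta_\delta^2.\tag{B.6}$$

First let $M$ be a Lipschitz matrix function that vanishes at $0$ and near $1$. Then $Mf'=(\zeta\tilde f)'-M'f$ with $\tilde f=Mf/\zeta$. Hence
$$\mathcal U(Mf')=D\phi_1+\phi_0,\qquad\|\phi_0\|+\|\phi_1\|\le C\|M\|_{W^{1,\infty}}\|f\|.\tag{B.7}$$
With $M=\chi(P-P(0))$, this shows that $\Xi\mathcal Af-V\Lambda\Xi f$ has the required form.

Next, we have
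$$\Xi B_kf=g_kD\Xi f+b_kf,\qquad b_kf=T_k\Xi f+\mathcal U(\chi N_k-\chi'G_k)f,\qquad T_k=r_k\partial+\tfrac12r_k'.$$
Here $r_k(s)=-\frac12s^3G_k(s^{-2})-g_ks$, cut off to the left of the support of $\chi(s^{-2})$. By Taylor's formula, $r_k$, $r_k'$ and $r_k''$ are $O(\nu_k/s)$. By duality, the operators
$$T_k:L^2\to H^{-1},\qquad T_k:H^{-1}\to H^{-2},\qquad T_kD:L^2\to H^{-2}$$
have norms $O(\nu_k)$, and so does $b_k:\mathcal X\to H^{-1}$. Applying the formula twice gives
$$\Xi B_k^2f=g_k^2D^2\Xi f+Dg_kb_kf+T_k(Dg_k\Xi f+b_kf)+\mathcal U(\chi N_k-\chi'G_k)B_kf,$$
and (B.7) applies to the last term. Finally,
$$\Xi B_kd_k=Dg_k\Xi d_k+b_kd_k,\qquad\tilde d_k=b_kx_\delta+\Xi d_k.$$
Summation over $k$ gives (B.5) and (B.6). For fixed $\delta$ the series converge in $L^2$, since $x_\delta\in H^2$ and $\|d_k\|_{H^1}\le C_\delta\nu_k\|x\|$.

*Step 3: Itô's formula.* Let $\mathcal O$ be self-adjoint, preserve $\mathcal S$ and map $H^{-2}$ boundedly into $H^2$. Suppose also that, on $\mathcal S_+$,
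$$\|D\mathcal O\psi\|_{H^2}+\|\mathcal OD\psi\|_{H^2}\le C(|\psi|_\kappa+\|\psi\|).\tag{B.8}$$
We have $\langle Dh_1,\mathcal O\psi_\delta\rangle=-\langle h_1,D\mathcal O\psi_\delta\rangle$ and $\mathcal Og_kD\psi_\delta=\mathcal OD(g_k\psi_\delta)$. So (B.5) and (B.6) yield
$$\mathbb E\langle\mathcal O\psi_\delta,\psi_\delta\rangle\Big|_0^t=\mathbb E\int_0^t\Big(\mathcal E_{\mathcal O}(\psi_\delta)+O\big(\vartheta_\delta(|\psi_\delta|_\kappa+\vartheta_\delta)\big)\Big)d\sigma,\tag{B.9}$$
where
$$\mathcal E_{\mathcal O}(\psi)=2\operatorname{Re}\langle V\Lambda\psi,\mathcal O\psi\rangle+\sum_k\Big(\operatorname{Re}\langle g_k^2D^2\psi,\mathcal O\psi\rangle+\langle\mathcal Og_kD\psi,g_kD\psi\rangle\Big).$$

*Step 4: proof of (3.3).* For $\psi\in\mathcal S_+$ we write $\approx$ for equality up to $O(\|\psi\|(|\psi|_\kappa+\|\psi\|))$. By (B.2),
$$\langle D\psi,\mathsf m\psi\rangle\approx0,\qquad\langle D^2\psi,\mathsf m\psi\rangle\approx-\langle D\psi,\mathsf mD\psi\rangle.$$
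Since $VF$ is Hermitian, (B.1) and (B.3) give
$$2\operatorname{Re}\langle V\Lambda\psi,\widehat F\psi\rangle=\langle VF(0)\psi^\flat,\psi^\flat\rangle-\langle\psi,V[\Lambda,\widehat F]\psi\rangle\approx\langle VF(0)\psi^\flat,\psi^\flat\rangle+3\langle V\widehat{F'}D\psi,D\psi\rangle.$$
The noise terms of $\mathcal E_{\widehat F}$ are
$$\approx\sum_k\big\langle\big(g_k\widehat Fg_k-\tfrac12g_k^2\widehat F-\tfrac12\widehat Fg_k^2\big)D\psi,D\psi\big\rangle=-3\langle\widehat{L_0F}D\psi,D\psi\rangle.$$

A corrector removes the off-diagonal part of $L_0F$. Define $F_1(\tau)$ to have zero diagonal blocks and off-diagonal blocks $(L_0F)_{ij}/(c_i-c_j)$, where the $c_i$ are the distinct eigenvalues of $V$. Then $F_1$ is skew-Hermitian and $[V,F_1]=L_0F-LF$. Set
$$\mathcal O_1=3\big(\omega\partial\widehat F_1+\partial\widehat F_1\omega\big),\qquad\mathcal O=\widehat F+\mathcal O_1.$$
The operator $\mathcal O_1$ is self-adjoint and Hilbert–Schmidt. It preserves $\mathcal S$, with $(\mathcal O_1\psi)^\flat=0$. By (B.2) and (B.4), Step 3 applies to $\mathcal O$, and the noise terms of $\mathcal E_{\mathcal O_1}$ are $\approx0$.

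On $\mathcal S_+$ we have $\partial\omega\Lambda=\frac12(D+\frac12)(D+1)$. Hence
$$\langle V\Lambda\psi,\omega\partial\widehat F_1\psi\rangle=-\tfrac12\big\langle V(D+\tfrac12)(D+1)\psi,\widehat F_1\psi\big\rangle\approx\tfrac12\langle VD\psi,\widehat F_1D\psi\rangle.$$
Also $\Lambda\partial=\frac12(D-1)(D-\frac32)s$ and $s\widehat F_1\omega\psi=\widehat F_1\psi+\mathsf m\omega\psi$. By (B.1) and (B.4),
$$\langle V\Lambda\psi,\partial\widehat F_1\omega\psi\rangle=-\tfrac12\big\langle V\psi,(D-1)(D-\tfrac32)(\widehat F_1\psi+\mathsf m\omega\psi)\big\rangle\approx\tfrac12\langle VD\psi,\widehat F_1D\psi\rangle.$$
Thus $\mathcal E_{\mathcal O_1}(\psi)\approx3\langle[V,\widehat F_1]D\psi,D\psi\rangle$, and altogether
$$\mathcal E_{\mathcal O}(\psi)\approx\langle VF(0)\psi^\flat,\psi^\flat\rangle+3\big\langle(V\widehat{F'}-\widehat{LF})D\psi,D\psi\big\rangle.$$
By (3.2) and Plancherel's theorem, the last term is at least $3c|\psi|_\kappa^2$. Young's inequality in (B.9) now gives
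$$\mathbb E\langle\mathcal O\psi_\delta,\psi_\delta\rangle\Big|_0^t\ge\mathbb E\int_0^t\Big(\langle VF(0)\psi_\delta^\flat,\psi_\delta^\flat\rangle+c|\psi_\delta|_\kappa^2-C\vartheta_\delta^2\Big)d\sigma.$$
By Lemma 2.2, $\psi_\delta^\flat\to v_a$ in $L^2_{\mathbb F}$, and $\mathbb E\int_0^t\vartheta_\delta^2d\sigma\to\mathbb E\int_0^t(\|x\|^2+\|\Phi\|_{L_2^0}^2)d\sigma$. This proves (3.3), and also
$$\limsup_{\delta\to0}\mathbb E\int_0^t|\psi_\delta|_\kappa^2\,d\sigma\le C\Big(\mathcal I(t)+\mathbb E\int_0^t|v_a|^2d\sigma\Big).\tag{B.10}$$

*Step 5: proof of (3.4).* Let $q_1$ be smooth and nondecreasing, with $q_1=0$ for $s\le1$ and $q_1=1-s^{-2}$ for $s\ge2$. Put
$$q(s)=q_1(s/\ell),\qquad\mathcal Q=W_\kappa qVW_\kappa,\qquad\phi=W_\kappa\psi.$$
The functions $q$ and $sq'$ are bounded uniformly in $\ell$, so $\|D(q\phi)\|\le C(|\psi|_\kappa+\|\psi\|)$. It follows that Step 3 applies to $\mathcal Q$, with constants independent of $\ell$.

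Both $[\Lambda,W_\kappa]$ and $W_\kappa D^2$ have the form $D\mathsf mD+\mathsf mD+\mathsf m$. Moving the outer $D$ onto $q\phi$, we obtain
$$\mathcal E_{\mathcal Q}(\psi)=2\operatorname{Re}\langle\Lambda\phi,qV^2\phi\rangle+O(|\psi|_\kappa^2+\|\psi\|^2).$$
Now $[\Lambda,q]=\frac12s^3q'$ is nonnegative and equals $\ell^2$ for $s\ge2\ell$. By (B.1),
$$2\operatorname{Re}\langle\Lambda\phi,qV^2\phi\rangle=|V\psi^\flat|^2-\tfrac12\int_{\mathbb R} s^3q'|V\phi|^2ds\le|V\psi^\flat|^2-\ell^2\|\mathbf 1_{s>2\ell}V\phi\|^2.$$
Insert this into (B.9), let $\delta\to0$ and use (B.10). Since $V$ is invertible, (3.4) follows. ∎
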